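# When good probability forecasting is possible in continuous time

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk and Shafer showed that a forecaster who randomizes can pass any given betting test on a binary sequence. We determine how far this extends to continuous time. Consider a countably generated filtration whose possible laws are locally dominated by a reference measure. Every given betting test that uses only the forecasts actually issued can be passed if and only if two conditions hold: between any two stopping times lies a third, and whatever is revealed at a predictable time is bounded beforehand. Thus intensity forecasts for a point process can expose an ignorant forecaster. Drift forecasts in the Brownian filtration cannot, even under an arbitrary Borel test. For continuous price paths and simple trading strategies, we also prove a version of the positive result that needs no reference measure.

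## 1 Introduction

Vovk and Shafer (2005) proved that a forecaster who knows nothing about a binary sequence can, by randomizing, give probabilities that withstand any betting strategy disclosed to him beforehand. They concluded that merely calling a process stochastic says very little. But many forecasts are not issued in rounds. A trader quotes an expected rate of return, and a seismologist a rate of occurrence, at every instant. In this article, we find the flows of information for which their conclusion survives.

In Section 2, we describe forecasts for a general filtration. Reality may follow any law that is absolutely continuous, over each bounded period, with respect to a reference measure. In Section 3, we introduce a sceptic who bets against the forecasts, and we identify two obstacles for the forecaster. One is an event that may happen arbitrarily soon. The other is a scheduled announcement that admits no prior bound. Either allows the sceptic to defeat every randomized forecaster. Our main result, in Section 4, is that there are no other obstacles. In their absence, the forecaster does as well on almost every path, to any desired approximation, as Ville's inequality promises to someone who knows the true law.

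The dividing line runs between the two basic models of continuous time. Good drift forecasts for a Brownian motion are always possible, and good intensity forecasts for a point process are not. For the filtration of a Lévy process, good forecasting is possible exactly when there are no jumps. In Section 5, we show that Reality may also be allowed to watch the forecasts, provided she receives them only at regularly spaced times.

The earlier results known to us concern discrete time. Foster and Vohra (1998) and Lehrer (2001) treated calibration tests, and Sandroni (2003) arbitrary tests with a fixed horizon. For finite outcome spaces, Olszewski and Sandroni (2008) covered tests that reject in finite time without consulting forecasts for later dates, and Shmaya (2008) covered all Borel tests that obey Dawid's (1984) prequential principle. Tests that an ignorant forecaster cannot pass have been obtained by abandoning that principle (Dekel and Feinberg 2006; Olszewski and Sandroni 2009) or by restricting the theories he may announce (Sandroni and Shmaya 2013). Appendix A proves the counterpart of Shmaya's theorem for the Brownian filtration. Appendix B removes the reference measure for continuous price paths.

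The discrete arguments use a minimax theorem or, for tests continuous in the forecast, a fixed point (Levin 1976; Vovk, Takemura and Shafer 2005). Neither carries over directly. Our tests need not be continuous, they may inspect the forecasts on scales finer than any grid, and a measurable process cannot make a fresh random draw at every instant. We instead read the sceptic's bets as a rival forecast, submit that forecast to him, and repeat. The capitals he earns against the successive forecasts have a telescoping product, so a randomly chosen one does well for a while. Replacing a fixed point by an average over iterates is an old device, which Zhang et al. (2024) used in regret minimization. Here we apply it to whole forecasting processes and determine exactly when it can be renewed indefinitely.

## 2 Forecasts in continuous time

Fix a probability space $(\Omega,\mathcal F,W)$ with a right-continuous filtration $(\mathcal F_t)_{t\ge0}$. Call a set *negligible* if it is covered by countably many $W$-null sets, each belonging to some $\mathcal F_t$. We assume that $\mathcal F_0$ contains the negligible sets and that each $\mathcal F_t$ is countably generated up to negligible sets.

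On bounded time intervals these are the usual conditions (Najnudel and Nikeghbali 2011), and we use the general theory of processes freely (He, Wang and Yan 1992). Expectations, martingales and compensators refer to $W$. "Almost surely" means outside a negligible set. Note that if an optional set meets only a $W$-null set of paths, that set of paths is negligible.

Nobody is assumed to believe $W$. It only marks out the possible paths. An almost sure statement holds under every law that is absolutely continuous with respect to $W$ on each $\mathcal F_t$, including laws singular to $W$ over the infinite horizon.

A *forecast* is a strictly positive càdlàg local martingale $Z$ with $Z_0=1$. It is the likelihood ratio of Forecaster's probabilities to $W$. Here are three examples.

1. **Binary outcomes.** Let $W$ be fair coin tossing at integer times. Probabilities $p_n\in(0,1)$ correspond to $Z_t=\prod_{n\le t}2p_n^{x_n}(1-p_n)^{1-x_n}$. Only the empty set is negligible.
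2. **Drifts.** Let $X$ be a $d$-dimensional Brownian motion under $W$, with its own filtration. A predictable drift $a_t$, locally square integrable in $t$, corresponds to $Z_t=\exp\left(\int_0^t a\cdot dX-\frac12\int_0^t|a|^2ds\right)$.
3. **Intensities.** Let $N$ be a unit Poisson process under $W$, with its own filtration and jump times $T_n$. A positive, predictable, locally integrable intensity $\lambda_t$ corresponds to $Z_t=\exp\left(\int_0^t(1-\lambda)ds\right)\prod_{T_n\le t}\lambda_{T_n}$.

We will need to stop processes just before a time as well as at it. A *predictable interval* is a predictable set $H$ whose sections are intervals containing $0$. Its end $D:=\sup H$ is a stopping time, and $[0,D]\setminus H$ is the graph of a predictable time. Hence $H=\bigcup_n[0,\tau_n]$ for some increasing stopping times $\tau_n$.

For a càdlàg process $Y$, write $Y^\tau$ for $Y$ stopped at $\tau$, and $Y^H:=\lim_nY^{\tau_n}$ for $Y$ frozen on leaving $H$. If $Y$ is a local martingale, so is $Y^H=Y_0+\int1_H\,dY$. If $H_n\uparrow H$, then $Y^{H_n}_t\to Y^H_t$ for every $t$.

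We identify intervals that differ on a negligible set of paths. *A strictly monotone well-ordered family of predictable intervals is countable.* Indeed, along a family indexed by all the countable ordinals, $\mathbb E e^{-D}$ would eventually be constant. From then on $W(D\in H)$ would be strictly monotone, which is impossible.

## 3 The task facing Forecaster

### 3.1 Randomized forecasts

Forecaster privately draws a *seed* $u$ from a standard probability space $(U,\mathcal U,\nu)$. We call a family of processes indexed by $u$ *jointly measurable* if, for each $r$, its restriction to $[0,r]$ is measurable for $\mathcal U\otimes\mathcal F_r\otimes\mathcal B[0,r]$. A *randomized forecast* is a jointly measurable family $Z^{(u)}$ that is a forecast for almost every $u$.

For such families, Fubini's theorem on bounded time intervals lets us interchange "for almost every seed" and "almost surely". We do so without further comment.

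### 3.2 Sceptic's strategies

A *strategy* for Sceptic assigns to each forecast $Z$ a nonnegative càdlàg adapted capital process $\mathcal K(Z)$, starting at $1$, with three properties.

- **Fairness.** The product $\mathcal K(Z)Z$ is a local martingale.
- **The prequential principle.** If $Z^\tau=\tilde Z^\tau$ for a stopping time $\tau$, then $\mathcal K(Z)^\tau=\mathcal K(\tilde Z)^\tau$.
- **Measurability.** For every randomized forecast, $\mathcal K(Z^{(u)})$ has a jointly measurable version.

The prequential principle extends at once from stopping times to predictable intervals. No continuity in $Z$ is required.

In our three examples, Sceptic's gains have the forms
$$\sum h_n(x_n-p_n),\qquad \int h\cdot(dX-a\,dt),\qquad \int h\,(dN-\lambda\,dt).$$
The stake $h$ may depend on past outcomes and on past and present forecasts. If $Z$ is the density process of the true law, then $\mathcal K(Z)$ is a nonnegative local martingale under that law. So it is bounded with probability one, and by Ville's inequality it reaches a level $C$ with probability at most $1/C$.

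The constant $1$ and the rule $Z\mapsto1/Z$ are strategies, and so are finite convex combinations of strategies. If $\mathcal K$ is a strategy, so is $\mathcal K^{[C]}$, which stops betting when the capital first reaches or exceeds $C$.

### 3.3 Two obstacles

Consider the following conditions. They depend on $W$ only through its negligible sets.

**(A)** For any bounded stopping times $\sigma<T$, there is a stopping time $\tau$ with $\sigma<\tau<T$ almost surely.

**(B)** For any bounded predictable time $S$, every finite $\mathcal F_S$-measurable random variable is almost surely bounded above by a finite $\mathcal F_{S-}$-measurable one.

**Theorem 1** *Suppose (A) or (B) fails, and let $\alpha\in(0,1)$. Then there are a strategy $\mathcal K$ and a time $r$ with the following property. For every randomized forecast and every $\delta>0$, on an event in $\mathcal F_r$ of positive probability,*
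$$\nu\{u:\mathcal K_r(Z^{(u)})\ge1/\alpha\}\ge1-\delta.$$

Reality may concentrate her law on this event. A test of level $\alpha$ then rejects Forecaster with probability at least $1-\delta$.

**Proof** Conditional expectations and compensators that depend measurably on a parameter have jointly measurable versions (Stricker and Yor 1978). This gives the measurability needed below.

*Suppose (A) fails for $\sigma<T\le r$.* Put $N:=1_{[T,\infty)}$. Given $Z$, let $A$ be the compensator of the integrable increasing process $Z_TN$, and put $\Lambda(Z):=\int dA/Z_-$. This is Forecaster's cumulative hazard for $T$. It is predictable, right-continuous, zero on $[0,\sigma]$ and constant after $T$. Sceptic bets on $T$ while the hazard is small:
$$\mathcal K(Z):=1+\frac1\alpha\int1_{\{\Lambda(Z)\le\alpha\}}\,d\bigl(N-\Lambda(Z)\bigr).\tag{1}$$
Integration by parts shows that this is fair. It is prequential because compensation commutes with stopping. Since $\int1_{\{\Lambda\le\alpha\}}d\Lambda\le\alpha$, the capital is nonnegative, and $\mathcal K_r(Z)\ge1/\alpha$ whenever $\Lambda_T(Z)\le\alpha$.

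For a randomized forecast, set $g_t:=\nu\{u:\Lambda_t(Z^{(u)})>\alpha\}$. This process is predictable and nondecreasing, and $g_t\to0$ as $t\downarrow\sigma$. So $H:=\{g\le\delta\}$ is a predictable interval that extends beyond $\sigma$.

Write $H=\bigcup_n[0,\tau_n]$. The events $\{\tau_n>\sigma\}$ belong to $\mathcal F_\sigma$ and cover almost all paths. The first $\tau_n$ that exceeds $\sigma$ is therefore a stopping time. If $T\notin H$ almost surely, it lies strictly between $\sigma$ and $T$, contrary to assumption. Hence $\{T\in H\}$ has positive probability, and it is the required event.

*Suppose (B) fails for $S\le r$ and a random variable $\Xi$.* Put $G_n:=\{\Xi>n\}$. The event
$$E:=\{W(G_n\mid\mathcal F_{S-})>0\text{ for all }n\}$$
has positive probability. Otherwise the first $n$ for which this conditional probability vanishes would bound $\Xi$.

Forecaster's probabilities $q_n:=\mathbb E[Z_S1_{G_n}\mid\mathcal F_{S-}]/Z_{S-}$ decrease to zero. Let $n(Z)$ be the first $n$ with $q_n\le\alpha$, and set
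$$\mathcal K(Z):=1+\frac1\alpha\bigl(1_{G_{n(Z)}}-q_{n(Z)}\bigr)1_{[S,\infty)}.$$
This is nonnegative and fair. It is prequential because $\{S\le\tau\}\in\mathcal F_{S-}$ for every stopping time $\tau$.

For a randomized forecast, choose $n$ so that
$$E_n:=E\cap\bigl\{\nu\{u:n(Z^{(u)})\le n\}\ge1-\delta\bigr\}\in\mathcal F_{S-}$$
has positive probability. Then $E_n\cap G_n$ has positive probability too. On this event, the capital is at least $1/\alpha$ for every seed with $n(Z^{(u)})\le n$. ∎

The second test exploits the familiar difficulty of forecasting an unbounded outcome, in the spirit of Olszewski and Sandroni (2009). The first test needs only one event and its time of occurrence.

## 4 Good forecasts

**Theorem 2** *Suppose (A) and (B) hold. For every strategy $\mathcal K$, every $C>1$ and every $\epsilon>0$, there is a randomized forecast such that, almost surely,*
$$\nu\{u:\mathcal K_t(Z^{(u)})\ge C\text{ for some }t\}\le\frac1C+\epsilon$$
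*and*
$$\nu\{u:\mathcal K(Z^{(u)})\text{ is unbounded}\}=0.$$

By Theorem 1, conditions (A) and (B) are also necessary for this conclusion. The proof occupies the rest of the section.

### 4.1 Bounding the odds

Say that the *odds are at most $b$* on a predictable set, where $b\ge1$, if every forecast satisfies $Z\le bZ_-$ there. We first show that (A) and (B) provide such bounds, uniformly over all forecasts.

**Lemma 1** *Under (A) and (B), every predictable interval $I$ other than $[0,\infty)$ is strictly contained in a predictable interval $J$ such that the odds on $J\setminus I$ are bounded by a constant.*

**Proof** Suppose there is no such $J$, and let $\sigma$ be the end of $I$. We will use the conditional Markov inequality: for a forecast $Z$ and a bounded predictable time $S$,
$$W(Z_S>2^nZ_{S-}\mid\mathcal F_{S-})\le2^{-n}.\tag{2}$$

*Case 1: $I\ne[0,\sigma]$.* Then $[0,\sigma]\setminus I$ is the graph of a predictable time $S'$. Choose $r$ so that $E_0:=\{S'\le r\}$ has positive probability, and put $S:=S'\wedge r$. Then $E_0\in\mathcal F_{S-}$.

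Fix $n$. For any non-null $E\subseteq E_0$ in $\mathcal F_{S-}$, adding to $I$ the graph of $S$ over $E$ gives a larger predictable interval. So some forecast has $Z_S>2^nZ_{S-}$ on a non-null part of $E$. By exhaustion, we can partition $E_0$ into countably many sets in $\mathcal F_{S-}$, on each of which one such event has positive conditional probability. Pasting these events together and using (2), we obtain $G_n\in\mathcal F_S$ with $G_n\subseteq E_0$ and
$$0<W(G_n\mid\mathcal F_{S-})\le2^{-n}\quad\text{on }E_0.$$

The variable $\Xi:=\sum_nn1_{G_n}$ is finite by the Borel–Cantelli lemma. Let $\Xi'$ be finite and $\mathcal F_{S-}$-measurable. Some set $E_0\cap\{\Xi'<n\}$ is non-null, and so meets $G_n$ with positive probability. Thus $\Xi'$ does not bound $\Xi$, contradicting (B).

*Case 2: $I=[0,\sigma]$.* Here $W(\sigma<\infty)>0$. Fix $n\ge1$. Call an adapted counting process $N$ *rare* if it vanishes on $I$ and the jumps of its compensator $\Lambda$ are at most $2^{-n}$. Call $\{\Lambda=0\}$ its *quiet interval*. This is a predictable interval containing $I$, and $N$ does not jump in it.

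For every forecast $Z$, the process that counts the times after $\sigma$ at which $Z>2^nZ_-$ is rare, by (2). Moreover, the intersection of two quiet intervals is quiet. Indeed, if $N$ and $N'$ are rare, so is $N+\int1_{\{\Lambda=0\}}dN'$, and its quiet interval is $\{\Lambda=0\}\cap\{\Lambda'=0\}$.

By the countability noted in Section 2, some decreasing sequence of quiet intervals has an intersection $J$ that lies in every quiet interval. The odds on $J\setminus I$ are at most $2^n$, so $J=I$. We can therefore choose a rare process $N^n$ whose compensator satisfies
$$W\bigl(\sigma<\infty,\ \Lambda^n_{\sigma+1/n}=0\bigr)\le2^{-n}.$$
Replace $N^n$ by $\int1_{\{\Lambda^n_-\le2^{-n}\}}dN^n$. This preserves the quiet interval and ensures that $\mathbb EN^n_\infty\le2^{1-n}$.

Now let $N:=\sum_nN^n$. It has finitely many jumps, all after $\sigma$, so its first jump time $T$ exceeds $\sigma$ when $\sigma<\infty$. By the Borel–Cantelli lemma, its compensator $\Lambda=\sum_n\Lambda^n$ is positive throughout $(\sigma,\infty)$.

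Choose $r$ with $W(\sigma<r)>0$. By (A), there is a stopping time $\tau$ with $\sigma\wedge r<\tau<T\wedge(r+1)$. Then $\mathbb E\Lambda_\tau=\mathbb EN_\tau=0$, although $\Lambda_\tau>0$ on $\{\sigma<r\}$. This is a contradiction. ∎

Apply Lemma 1 repeatedly, starting from $\{0\}$ and taking unions at limit ordinals. The procedure ends at a countable ordinal $\Gamma$ and gives increasing predictable intervals
$$I_0=\{0\},\quad I_1,\quad\dots,\quad I_\Gamma=[0,\infty),\tag{3}$$
with odds at most a constant $b_\gamma$ on $I_{\gamma+1}\setminus I_\gamma$.

### 4.2 Playing Sceptic against himself

In this subsection and the next, assume that for some constant $c>0$,
$$\mathcal K(Z)\ge c\,(1+1/Z)\quad\text{for every forecast }Z.\tag{4}$$

A *position* is a pair $(H,Z)$, where $H$ is a predictable interval and $Z$ is a forecast with $Z=Z^H$. It records what Forecaster has said so far. Its *account* is $L:=\mathcal K(Z)^H$. A position $(H',Z')$ *extends* $(H,Z)$ if $H\subseteq H'$ and $(Z')^H=Z$.

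**Lemma 2** *Let $(H,Z)$ be a position with account $L$, and let $J\supseteq H$ be a predictable interval with odds at most $b$ on $J\setminus H$. Given $\epsilon>0$ and $\delta\in(0,1)$, put $m:=\lceil\epsilon^{-1}\log(b/\delta)\rceil$. Then there are positions $(H',Z_1),\dots,(H',Z_m)$ extending $(H,Z)$, with $H'\subseteq J$ and $W(H'\ne J)\le\delta$, whose accounts satisfy*
$$\frac1m\sum_{i=1}^m\log L_i\le\log L+\epsilon\quad\text{at all times.}\tag{5}$$

**Proof** Define
$$V_1:=Z,\qquad V_{i+1}:=V_i\,\mathcal K(V_i)/L.\tag{6}$$
We claim that each $V_i$ is a forecast with $V_i^H=Z$. Suppose this holds for $i$. Then $\mathcal K(V_i)^H=L$ by the prequential principle. The process $Y:=V_i\mathcal K(V_i)$ is a local martingale with $Y^H=ZL$. Since $Y-Y^H$ vanishes on $H$ and $L$ is frozen outside $H$, integration by parts gives
$$V_{i+1}=Z+\frac{Y-Y^H}{L}=Z+\int\frac{d(Y-Y^H)}{L_-}.$$
So $V_{i+1}$ is a local martingale that agrees with $Z$ on $H$. It is positive by (4). This proves the claim.

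By (6), Sceptic's capitals telescope:
$$R:=\prod_{i=1}^m\frac{\mathcal K(V_i)}{L}=\frac{V_{m+1}}{Z}=1+\int\frac{d(V_{m+1}-Z)}{Z_-}.\tag{7}$$
Thus $R$ is itself a forecast, and it equals $1$ on $H$.

Let $\rho:=\inf\{t:R_t>1/\delta\}$ and $H':=J\cap[0,\rho]$. Then $H'\supseteq H$, and Ville's inequality gives $W(H'\ne J)\le\delta$. On $H'\setminus H$ we have $R\le bR_-\le b/\delta$. Hence, throughout $H'$,
$$\frac1m\sum_{i=1}^m\log\mathcal K(V_i)=\log L+\frac{\log R}{m}\le\log L+\epsilon.$$
Set $Z_i:=V_i^{H'}$. Its account is $\mathcal K(V_i)^{H'}$, so freezing the last inequality outside $H'$ gives (5). ∎

What matters is that the bound on $R$ does not depend on $m$. This is why Lemma 1 had to be uniform over forecasts.

### 4.3 Joining the stages

The next lemma is a standard fact about nonnegative local martingales on a stochastic interval. We include the proof.

**Lemma 3** *Let $(H_n,Z_n)$ be positions, each extending its predecessor, and let $H:=\bigcup_nH_n$. Then $Z_n$ converges at all times to a nonnegative local martingale $Z$, with $Z^{H_n}=Z_n$ and $Z^H=Z$.*

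**Proof** Define $Z$ on $H$ by $Z:=Z_n$ on $H_n$. Choose increasing stopping times with $[0,\tau_n]\subseteq H_n$ and $\bigcup_n[0,\tau_n]=H$. Each $Z^{\tau_n}$ is a nonnegative local martingale starting at $1$. The maximal and upcrossing inequalities hold uniformly in $n$, so $Z$ has a finite left limit at the end of $H$ when that end is finite. We may thus extend $Z$ as the càdlàg process $\lim_nZ^{\tau_n}$. Then $Z_n=Z^{H_n}\to Z^H=Z$.

Let $T_k:=k\wedge\inf\{t:Z_t>k\}$. By Fatou's lemma, $\mathbb EZ_{T_k}\le1$. The local martingales $Z^{\tau_n\wedge T_k}$ are all dominated by $k+Z_{T_k}$. So they are martingales, and so is their limit $Z^{T_k}$. Since $T_k\uparrow\infty$, the lemma follows. ∎

**Proposition 1** *Under (A), (B) and (4), for every $\epsilon>0$ there is a randomized forecast such that, almost surely,*
$$\int\log\mathcal K_t(Z^{(u)})\,\nu(du)\le\epsilon\quad\text{for all }t.$$

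**Proof** Use the chain (3). The stages are the pairs $\xi=(\gamma,k)$ with $\gamma<\Gamma$ and $k=0,1,\dots$, ordered lexicographically and followed by a final index $(\Gamma,0)$. There are countably many, so we can choose $\epsilon_\xi>0$ with sum $\epsilon$.

Let $m_\xi$ be the number in Lemma 2 for $b_\gamma$, $\epsilon_\xi$ and $\delta=2^{-k-1}$. The seed consists of independent coordinates $u_\xi$, uniform on $\{1,\dots,m_\xi\}$.

We construct positions $(H_\xi,Z_\xi)$ by transfinite induction, each depending measurably on the coordinates before $\xi$. For almost every seed, each position will extend the earlier ones, with
$$H_{(\gamma,0)}=I_\gamma\subseteq H_{(\gamma,k)}\subseteq I_{\gamma+1}.$$
Almost surely, the accounts will satisfy
$$\int\log L_{\xi,t}\,d\nu\le\sum_{\zeta<\xi}\epsilon_\zeta\quad\text{for all }t.\tag{8}$$
We start with the position $(\{0\},1)$, whose account is $1$.

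*Successor stages.* At $\xi=(\gamma,k)$, apply Lemma 2 with $J=I_{\gamma+1}$, and let $u_\xi$ select the next position. Formula (6) and the measurability of Sceptic's strategy make the new objects jointly measurable. Integrating (5) over the earlier coordinates preserves (8).

*Limit stages.* Let $\xi=(\gamma,0)$ with $\gamma>0$, and choose $\xi_n\uparrow\xi$. The union of the $H_{\xi_n}$ is $I_\gamma$. If $\gamma$ is a limit ordinal, this follows from the construction of (3). If $\gamma=\beta+1$, it follows from $W(H_{(\beta,k+1)}\ne I_\gamma)\le2^{-k-1}$.

For almost every seed, Lemma 3 gives a nonnegative local martingale $Z_\xi=\lim_nZ_{\xi_n}$. By (4), (8) and Fatou's lemma,
$$\int\log(c+c/Z_{\xi,t})\,d\nu\le\epsilon.$$
So for almost every seed, $Z_\xi$ is almost surely positive at all integer times. It is then positive at all times, since a nonnegative supermartingale cannot leave zero. Thus $(I_\gamma,Z_\xi)$ is a position. For the exceptional seeds, put $Z_\xi:=1$.

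By the prequential principle,
$$L_\xi=\lim_n\mathcal K(Z_\xi)^{H_{\xi_n}}=\lim_nL_{\xi_n}.$$
All accounts are at least $c$, so Fatou's lemma gives (8) for $\xi$.

The position with index $(\Gamma,0)$ covers all time and supplies the required forecast. ∎

**Remark.** Suppose the odds are bounded on all of $[0,\infty)$, as in the binary and Brownian examples. We may then take $\Gamma=1$. Every stage before the last involves finitely many forecasts, and the final capital is a limit of their accounts. In this case the measurability of Sceptic's strategy is not needed.

### 4.4 Proof of Theorem 2

Let $\mathcal K$ be any strategy, and put $\mathcal K^*:=\sum_{j\ge1}2^{-j}\mathcal K^{[2^j]}$. Until $\mathcal K$ reaches any given level, this agrees with a finite mixture, so it is a strategy. It tends to infinity whenever $\mathcal K$ is unbounded.

For small $\eta>0$, put $\theta:=1-\eta-2\eta^2$ and
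$$\mathcal K'(Z):=\theta+\eta\,\mathcal K^{[C]}(Z)+\eta^2\mathcal K^*(Z)+\eta^2/Z.\tag{9}$$
This strategy satisfies (4) with $c=\eta^2$. Proposition 1 gives a randomized forecast such that, almost surely, $\int\log\mathcal K'_t\,d\nu\le\eta^2$ for all $t$.

Fix a path on which this holds. Let $\pi_t$ be the measure of the seeds for which $\mathcal K$ has reached $C$ by time $t$. Then
$$(1-\pi_t)\log\theta+\pi_t\log(\theta+\eta C)\le\eta^2,$$
and so
$$\pi_t\le\frac{\eta^2-\log\theta}{\log(1+\eta C/\theta)}.$$
The right-hand side does not depend on $t$ or the path, and it tends to $1/C$ as $\eta\to0$. A sufficiently small $\eta$ gives the first assertion.

By Fatou's lemma, $\liminf_{n\to\infty}\mathcal K'_n$ is finite for almost every seed. For these seeds $\mathcal K^*$ does not tend to infinity, so $\mathcal K$ is bounded. ∎

**Corollary 1** *In the filtration of a Lévy process, the conclusion of Theorem 2 holds if and only if the process has no jumps.*

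**Proof** Without jumps, the filtration is Brownian or trivial. All local martingales are continuous, so the odds are at most $1$ everywhere and the preceding proof applies.

With jumps, the filtration contains a Poisson process $N$ of some rate $\lambda>0$. Let $T$ be the minimum of $1$ and its first jump time. Any stopping time $\tau<T$ satisfies $\lambda\mathbb E\tau=\mathbb EN_\tau=0$. So (A) fails with $\sigma=0$, and Theorem 1 applies. ∎

## 5 Discussion

### 5.1 Letting Reality watch

Theorem 2 fixes the path and averages over the seed. In Vovk and Shafer's game, Reality also sees past forecasts. We can allow this if she receives them at times $\Delta,2\Delta,\dots$, for any $\Delta>0$.

**Theorem 3** *Assume (A) and (B), and fix $\Delta>0$. The forecast in Theorem 2 can be chosen so that its seed has independent parts $u(1),u(2),\dots$, only the first $n$ parts are used up to time $n\Delta$, and the following holds. Let $P$ be a joint law of seed and path such that, for every $n$:*

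- *$P$ is absolutely continuous with respect to $\nu\otimes W$ on the σ-algebra generated by $u(1),\dots,u(n)$ and $\mathcal F_{n\Delta}$;*
- *given $u(1),\dots,u(n-1)$ and $\mathcal F_{n\Delta}$, the part $u(n)$ has the same distribution as under $\nu$.*

*Then under $P$, Sceptic's capital reaches $C$ with probability at most $1/C+\epsilon$ and is bounded with probability one.*

**Proof** For $n=1,2,\dots$ in turn, run through the intervals
$$[0,(n-1)\Delta]\cup\bigl(I_\gamma\cap[0,n\Delta]\bigr),\qquad\gamma\le\Gamma.$$
Use the resulting chain in place of (3), and let $u(n)$ consist of the coordinates used in the $n$th run. Start the induction that proved (8) at the beginning of this run, holding the earlier coordinates fixed. For the strategy (9), it gives
$$\int\log\mathcal K'_{n\Delta}\,\nu(du(n))\le\log\mathcal K'_{(n-1)\Delta}+e_n$$
almost everywhere, with constants $e_n$ that sum to $\eta^2$. The two assumptions on $P$ now yield $\mathbb E_P\log\mathcal K'_{n\Delta}\le\eta^2$ for all $n$. The rest of Section 4.4 applies with $P$ in place of $\nu$. ∎

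For binary outcomes and $\Delta=1$, this allows Reality to react to every past forecast.

### 5.2 Can Forecaster be asked for more?

Three natural strengthenings fail, already for one-dimensional Brownian motion.

*He cannot do without randomization.* Adapting the argument of Oakes (1985), put $h_t:=-1$ when the forecast drift $a_t$ is positive, and $h_t:=1$ otherwise. Sceptic can achieve
$$\mathcal K_t=\exp\left(\int_0^th\,(dX-a\,ds)-\frac t2\right)\ge\exp\left(\int_0^th\,dX-\frac t2\right).$$
If the forecast is not randomized, Reality can use the drift $h$. The capital then tends to infinity with probability one.

*He cannot be confined to true martingales.* Let $Y$ be a forecast that is not a martingale, and let $\mathcal K(Z):=Y/Z$. Suppose that on almost every path the capital stays below $4$ for at least half the seeds. Then $\int Z^{(u)}d\nu\ge Y/8$. If the $Z^{(u)}$ were martingales, their average would be one, and this domination would make $Y$ a martingale.

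*He cannot be made to answer for paths that did not occur.* Suppose he must state each morning a distribution for the whole day's increment. In the filtration of daily observations, (B) fails, and Theorem 1 applies. The same process can thus expose him through daily distribution forecasts but not through continuous drift forecasts.

### 5.3 Where stochasticity has content

Ignorance is undetectable in the binary game because only a bounded amount of evidence can arrive before Forecaster has a chance to respond. Lemma 1 shows that (A) and (B) guarantee this in general, and Theorem 1 shows that nothing less will do.

The assertion that a continuous process has some drift therefore shares the weakness that Vovk and Shafer found in discrete time. An intensity forecast commits its author to more. However he randomizes, there is a moment by which he has, with high probability, accumulated very little hazard, and the event may come sooner.

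Two questions remain open here. We have extended the positive result from betting tests to all Borel tests only in the Brownian filtration. And we have no characterization for families of laws that are not locally dominated, although Appendix B treats one such family.

## References

Dawid, A. P. (1984). Statistical theory: The prequential approach. *Journal of the Royal Statistical Society, Series A*, 147:278–292.

Dekel, E. and Feinberg, Y. (2006). Non-Bayesian testing of a stochastic prediction. *Review of Economic Studies*, 73:893–906.

Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika*, 85:379–390.

He, S., Wang, J. and Yan, J. (1992). *Semimartingale Theory and Stochastic Calculus*. Science Press and CRC Press.

Karandikar, R. L. (1995). On pathwise stochastic integration. *Stochastic Processes and their Applications*, 57:11–18.

Karatzas, I. and Kardaras, C. (2007). The numéraire portfolio in semimartingale financial models. *Finance and Stochastics*, 11:447–493.

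Lehrer, E. (2001). Any inspection is manipulable. *Econometrica*, 69:1333–1347.

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Mathematics Doklady*, 17:337–340.

Maitra, A., Purves, R. and Sudderth, W. (1992). A capacitability theorem in measurable gambling theory. *Transactions of the American Mathematical Society*, 333:221–249.

Najnudel, J. and Nikeghbali, A. (2011). A new kind of augmentation of filtrations. *ESAIM: Probability and Statistics*, 15:S39–S57.

Oakes, D. (1985). Self-calibrating priors do not exist (with discussion). *Journal of the American Statistical Association*, 80:339–342.

Olszewski, W. and Sandroni, A. (2008). Manipulability of future-independent tests. *Econometrica*, 76:1437–1466.

Olszewski, W. and Sandroni, A. (2009). A nonmanipulable test. *Annals of Statistics*, 37:1013–1039.

Sandroni, A. (2003). The reproducible properties of correct forecasts. *International Journal of Game Theory*, 32:151–159.

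Sandroni, A. and Shmaya, E. (2013). A prequential test for exchangeable theories. arXiv:1305.4421.

Shmaya, E. (2008). Many inspections are manipulable. *Theoretical Economics*, 3:367–382.

Stricker, C. and Yor, M. (1978). Calcul stochastique dépendant d'un paramètre. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45:109–133.

Vovk, V. (2009). Prequential probability: game-theoretic = measure theoretic. arXiv:0905.1673.

Vovk, V. and Shafer, G. (2005). Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 67:747–764. Longer version: Working Paper 7, Game-Theoretic Probability and Finance Project, revised 2007.

Vovk, V. and Shafer, G. (2017). Towards a probability-free theory of continuous martingales. arXiv:1703.08715.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proceedings of AISTATS 2005*.

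Zhang, B. H., Anagnostides, I., Farina, G. and Sandholm, T. (2024). Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670.

## A Borel tests of drift forecasts

Let $W$ be Wiener measure on the continuous paths in $\mathbb R^d$, and let $X$ be the coordinate process. A *Borel test* is a Borel set $E$ of pairs of continuous paths. It rejects Forecaster if $(X,Z)\in E$. The cumulative forecast drift is the covariation of $\log Z$ and $X$, which can be computed by a Borel function of the two paths (Karandikar 1995). So this definition includes every Borel test of the outcomes and the drift forecasts actually issued.

The test has *level $\alpha$* if $Q\{(X,Z)\in E\}\le\alpha$ whenever $Q$ is equivalent to $W$ on every $\mathcal F_t$ and $Z$ is its density process.

**Theorem 4** *For every Borel test $E$ of level $\alpha$ and every $\epsilon>0$, there is a randomized forecast such that, almost surely,*
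$$\nu\{u:(X,Z^{(u)})\in E\}\le\alpha+\epsilon.$$

We convert the test into a strategy for Sceptic, as Vovk (2009) did for binary outcomes. We use the following special case of the regularity theorem of Maitra, Purves and Sudderth (1992).

> Let $\mathcal X$ be a Polish space and $\mathcal G$ a nonempty Borel set of probability measures on it. Let $\Sigma$ be the set of laws on $\mathcal X^{\mathbb N}$ obtained by drawing each coordinate from a member of $\mathcal G$ chosen as a universally measurable function of the past. For every analytic set $E\subseteq\mathcal X^{\mathbb N}$,
> $$\sup_{P\in\Sigma}P(E)=\inf_\rho\sup_{P\in\Sigma}P(\rho<\infty),$$
> where $\rho$ ranges over the Borel stopping times with $E\subseteq\{\rho<\infty\}$.

**Proof of Theorem 4** We may assume that $\beta:=\alpha+\epsilon/2<1$.

*Step 1: rejecting in finite time.* Identify $(X,Z)$ with its sequence of blocks
$$\bigl(X_{n+s}-X_n,\ Z_{n+s}/Z_n\bigr)_{0\le s\le1},\qquad n=0,1,\dots,$$
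which lie in a Polish space $\mathcal X$. For a strictly positive probability density $f$ on Wiener space over $[0,1]$, let $G_f$ be the law of $(X_s,\mathbb E[f\mid\mathcal F_s])_{s\le1}$ under $f\cdot W$.

These densities form a Borel subset of $L^1$. The map $f\mapsto G_f$ is injective, and it is continuous by the maximal inequality. By the Lusin–Souslin theorem, its image $\mathcal G$ is Borel and its inverse is Borel.

A measurable choice from $\mathcal G$ is therefore the same as a measurable choice of conditional density for the next block. By induction, the second components of past blocks are functions of the past of $X$. Multiplying the conditional densities gives a law $Q$ that is locally equivalent to $W$, and every such $Q$ arises in this way. So $\Sigma$ consists exactly of the laws of $(X,Z)$ in the definition of level.

The quoted theorem now gives an integer-valued stopping time $\rho(Z)$ that is a nonanticipating Borel function of $(X,Z)$. It is finite whenever $(X,Z)\in E$, and $Q(\rho(Z)<\infty)\le\beta$ for every such $Q$ and its density process $Z$.

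For an arbitrary forecast, apply this to the bounded martingale obtained by stopping it at level $k$, and let $k\to\infty$. We get
$$\mathbb E\bigl[Z_{\rho(Z)}1_{\{\rho(Z)<\infty\}}\bigr]\le\beta\quad\text{for every forecast }Z.\tag{10}$$

*Step 2: betting on rejection.* Define
$$V_t(Z):=\operatorname*{ess\,sup}_{Y}\ \mathbb E\bigl[Y_{\rho(Y)\vee t}1_{\{\rho(Y)<\infty\}}\bigm|\mathcal F_t\bigr],$$
where $Y$ ranges over the forecasts that agree with $Z$ up to time $t$. Two such forecasts can be pasted along any event in $\mathcal F_t$, so the family of conditional expectations is directed upwards. Monotone convergence and optional stopping then give $\mathbb E[V_t\mid\mathcal F_s]\le V_s$ for $s<t$. Also $V_0\le\beta$ by (10), and $V_t=Z_t$ on $\{\rho(Z)\le t\}$.

Let $V^+$ be the càdlàg supermartingale of right limits of $V$ along the rationals. Write its Doob–Meyer decomposition as $V^+=V_0^++M-A$. The local martingale $M$ is continuous, and $\beta+M\ge V^+\ge0$. So
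$$\mathcal K(Z):=\frac{\beta+M}{\beta Z}$$
is nonnegative and fair, starts at $1$, and is at least $1/\beta$ from time $\rho(Z)$ on.

To check the prequential principle, suppose $Z^\tau=\tilde Z^\tau$. If $Y$ competes in the definition of $V_t(Z)$, then $Y1_{\{\tau\ge t\}}+\tilde Z1_{\{\tau<t\}}$ competes in that of $V_t(\tilde Z)$. By symmetry, the two values agree on $\{\tau\ge t\}$. Hence $V^+(Z)=V^+(\tilde Z)$ on $[0,\tau)$.

In the Brownian filtration, either $\tau=0$ almost surely or $\tau$ is announced by stopping times $\tau_n<\tau$. In the latter case, uniqueness of the Doob–Meyer decomposition shows that the two martingale parts agree up to each $\tau_n$. By continuity they agree up to $\tau$.

Finally, apply Theorem 2 with $C=1/\beta$ and tolerance $\epsilon/2$. By the remark after Proposition 1, we need not check measurability. Rejection implies that the capital reaches $1/\beta$. Almost surely, this happens for a set of seeds of measure at most $\beta+\epsilon/2=\alpha+\epsilon$. ∎

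## B Continuous price paths without probability

We now work on the set of all continuous paths $X$ in $\mathbb R^d$, with no reference measure. As in Vovk and Shafer (2017), a *simple capital process* has the form
$$1+\sum_nh_n\cdot(X_{\sigma_{n+1}\wedge t}-X_{\sigma_n\wedge t}).$$
Here the stopping times $\sigma_n$ increase to infinity on every path, and $h_n$ is a measurable function of the path up to $\sigma_n$. We do not require $h_n$ to be bounded. Let $\mathcal C$ be the class of strictly positive simple capital processes.

Forecaster chooses an *index* $Z\in\mathcal C$. Sceptic answers with a nonnegative simple capital process $Y(Z)$, by any rule that obeys the prequential principle. His capital is measured against the index: $\mathcal K(Z):=Y(Z)/Z$.

This is the familiar correspondence between drifts and numéraire portfolios (Karatzas and Kardaras 2007). Suppose $X$ is a semimartingale and the index holds $a_t$ shares per unit of wealth. Then $Y/Z$ is the capital from betting on $dX-d\langle X\rangle\,a$. So choosing an index amounts to forecasting the drift, whatever the volatility may be.

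**Theorem 5** *For every such rule, every $C>1$ and every $\epsilon>0$, there are stopping times $\tau_k\uparrow\tau_\infty$, a randomized index $Z^{(u)}$ on $[0,\tau_\infty)$, and a countable convex combination $F$ of members of $\mathcal C$, with the following properties. The index stopped at $\tau_k$ belongs to $\mathcal C$ and takes only finitely many forms as $u$ varies. On every continuous path:*

- *the seeds for which $\mathcal K$ reaches $C$ before $\tau_\infty$ have measure at most $1/C+\epsilon$;*
- *the seeds for which $\mathcal K$ is unbounded on $[0,\tau_\infty)$ have measure zero;*
- *if $\tau_\infty<\infty$, then $F_{\tau_\infty}=\infty$.*

Forecaster thus succeeds for all time unless the path lets a trader turn one unit into infinite wealth in finite time, without risking debt.

**Proof** Replace $\mathcal K$ by $\mathcal K'$ as in (9). Then $Z\mathcal K'(Z)\in\mathcal C$, because on each path and bounded time interval it is formed from $Z$, $Y(Z)$ and $1$ by finitely many switches and mixtures. Choose $\epsilon_k>0$ with sum $\eta^2$, and put $\tau_0:=0$.

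At stage $k$, we have finitely many equally likely indexes, all stopped at $\tau_{k-1}$. For each of them, carry out the iteration (6) with $H=[0,\tau_{k-1}]$ and $m=\lceil k\log2/\epsilon_k\rceil$. Each step switches, at $\tau_{k-1}$, to a rescaled simple capital process. So all the iterates belong to $\mathcal C$, as does the product $R$ in (7).

Let $\bar R_k$ be the average of these finitely many products. It equals $1$ up to $\tau_{k-1}$. Let $\tau_k$ be the first time it reaches $2^k$. By continuity and Jensen's inequality, the average of $\log R$ is at most $k\log2$ on $[0,\tau_k]$.

Select one of the $m$ iterates uniformly at random and stop it at $\tau_k$. By (7), the mean of the logarithm of the account rises by at most $\epsilon_k$ at any time. Hence $\int\log\mathcal K'_t\,d\nu\le\eta^2$ for every $t<\tau_\infty$, on every path. The first two assertions follow as in Section 4.4, with $t\uparrow\tau_\infty$.

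Finally, put $F:=\sum_{k\ge1}2^{-k}\bar R_k^{\tau_k}$. If $\tau_\infty<\infty$, every term equals $1$ at time $\tau_\infty$. ∎

Under any law that makes $X$ a local martingale, $F$ is a nonnegative supermartingale, so $\tau_\infty=\infty$ with probability one. A single randomized index therefore serves for all such laws, whatever their volatilities, and for every law that is locally absolutely continuous with respect to one of them.
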